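# A FACTOR OF TWO IS ENOUGH: A SHORT CONVERGENCE PROOF FOR PREDICTION-POWERED LEARNING FROM MULTIPLE TEACHERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Prediction-powered learning reduces gradient noise by adding zero-mean corrections built from teacher predictions. The main theorem of Anonymous (2026) states that AdaGrad, with the weights of $K$ corrections learned online, converges at the rate of the best fixed weights, up to a term of order $\sqrt{\log(K+1)}/T$. We give a short, self-contained proof with the same assumptions on the learning problem and smaller constants. It consists of two telescoping sums and one completed square. It covers the original weight update with a constant stepsize, and the original adaptive stepsize applied to cumulative gradients. The appendix of Anonymous (2026) instead applies the adaptive stepsize to the latest gradient alone, and we show that the claimed bound is false for that combination.

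## 1 INTRODUCTION

A learner with several imperfect teachers must decide how much weight to give each one. The confidence-aware multi-teacher method (CM-PP) of Anonymous (2026), which we call the *source paper*, learns these weights by exponentiated gradient while training the student by AdaGrad. Its main result, Theorem 7.2, says that learning the weights costs only a lower-order term.

The existing proof imports an AdaGrad inequality and an adaptive regret bound. It solves a quadratic inequality to express the regret through the comparator's loss, places the result under another square root, separates the nested roots, and solves a second quadratic inequality. Moreover, the imported regret bound does not hold for the update to which it is applied.

Our starting point is that sublinear regret is more than the theorem needs. It suffices that the squared gradient norms sum to at most *twice* those of the best fixed weights, plus a constant. With a constant stepsize, this follows from the fact that a weight cannot exceed one. The comparison is linear, so it also passes directly through expectations.

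**Our contributions.**

- **A short proof of the full rate.** We obtain all three terms without importing an optimization or regret theorem. For the constant stepsize, the adaptive regret analysis, the first quadratic inequality and the nested roots all disappear.
- **No loss of adaptivity.** The constant stepsize uses the gradient bound $G$. One further paragraph handles the source paper's adaptive schedule in cumulative form, which does not use $G$.
- **A necessary correction.** Theorem 7.2 refers only to online optimization of the weights, and the source paper's Algorithm 1 takes the stepsizes as inputs. We show that the instantiation in its appendix violates the bound, so some change to that instantiation is unavoidable.

## 2 RELATED WORK

**Prediction-powered learning.** Prediction-powered inference is due to Angelopoulos et al. (2023). Shoham et al. (2025) proved the single-teacher rate, and the source paper adapts their argument to the simplex. These are the closest proofs, and we know of no other proof of the multi-teacher rate. Sfyraki & Wang (2026) tune unconstrained weights by follow-the-leader, and Frankel et al. (2026) also tune a bias parameter. Both use one teacher, and their bounds keep a $T^{-1/2}$ term that does not scale with the optimal variance.

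**Relative loss bounds and AdaGrad.** Our tools are classical, and the simplification lies in which ones are used and how they are joined. The constant-step comparison is a vector-valued form of the square-loss bound of Kivinen & Warmuth (1997). Srebro et al. (2010) develop the same self-bounding idea for smooth losses. The student inequality is the standard one that the source paper takes from Dorfman et al. (2024). We prove both.

**Time-varying stepsizes.** Our adaptive argument uses the potential and telescoping technique of AdaHedge (de Rooij et al., 2014). Orabona & Pál (2018) prove comparable bounds for general regularizers. They also show that entropic mirror descent with decreasing stepsizes can have linear regret; see also Fang et al. (2020). Our counterexample realizes this known failure with i.i.d. data and turns it into a lower bound on the student's gradient norms.

## 3 PROBLEM SETUP

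The objective is $\mathcal L(w)=\mathbb E_{(x,y)\sim P}[\ell(w;x,y)]$ on $\mathbb R^d$, with $\nabla\mathcal L(w)=\mathbb E[\nabla\ell(w;x,y)]$. Round $t$ supplies $n$ i.i.d. examples $(x_t^i,y_t^i)\sim P$ and $N$ i.i.d. inputs $\tilde x_t^i\sim P_X$, independently of the past. We write $\operatorname{Var}(Z)=\mathbb E\|Z-\mathbb EZ\|^2$.

### 3.1 Teacher and Confidence Signals

There are $K\ge1$ teachers $f_j:\mathcal X\to\mathcal Y$ with confidence functions $c_j:\mathcal X\to[0,1]$. They may depend on earlier rounds, provided the assumptions below hold in every round. Set
$$\psi_j(w;x)=c_j(x)\nabla\ell(w;x,f_j(x)),\qquad e_j(w;x,y)=\nabla\ell(w;x,y)-\psi_j(w;x).$$
Let $\Delta$ be the probability simplex on $\{0,\dots,K\}$, and let $\Lambda=\log(K+1)$.

### 3.2 Assumptions

**Assumption 3.1 (Smoothness).** $\nabla\mathcal L$ is $\beta$-Lipschitz.

**Assumption 3.2 (Variance and covariance).** There are $\sigma^2<\infty$ and a positive semidefinite matrix $\bar\Sigma$ such that, for all $w$ and all $\alpha\in\mathbb R^K$,
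$$\operatorname{Var}(\nabla\ell(w;x,y))\le\sigma^2,\qquad \operatorname{Var}\Big(\sum_{j=1}^K\alpha_je_j(w;x,y)\Big)\le\alpha^\top\bar\Sigma\alpha .$$

These restate Assumptions 3.3, 3.5 and 3.8 of the source paper.

## 4 MULTI-TEACHER PREDICTION-POWERED GRADIENTS

**Definition 4.1 (CM-PP gradient).** Let $d_{t,0}=0$. For $j\ge1$ and $\lambda\in\Delta$, let
$$d_{t,j}=\frac1N\sum_{i=1}^N\psi_j(w_t;\tilde x_t^i)-\frac1n\sum_{i=1}^n\psi_j(w_t;x_t^i),\qquad g_t^\lambda=\frac1n\sum_{i=1}^n\nabla\ell(w_t;x_t^i,y_t^i)+\sum_{j=0}^K\lambda_jd_{t,j}.$$

**Gradient variance analysis.** The rate is expressed through the source paper's variance bound, which we reprove in Appendix A.1.

**Lemma 4.2.** *Let $\lambda\in\Delta$ be determined before round $t$. Given the past, $g_t^\lambda$ has mean $\nabla\mathcal L(w_t)$ and variance at most*
$$V(\lambda)=4\Big(\lambda_0^2\frac{\sigma^2}{n}+(1-\lambda_0)^2\frac{\sigma^2}{N}+\Big(\frac1n+\frac1N\Big)\lambda_{1:K}^\top\bar\Sigma\lambda_{1:K}\Big).$$

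We write $V^*=\min_{\lambda\in\Delta}V(\lambda)$. This is the source paper's $V^*_{\rm multi}$.

## 5 ADAPTATION OF AGGREGATION WEIGHTS

**Student update.** Write $v_t=g_t^{\lambda_t}$ for the gradient actually used. AdaGrad sets
$$w_{t+1}=w_t-\frac{\eta_0}{s_t}v_t,\qquad s_t=\Big(\sum_{i\le t}\|v_i\|^2\Big)^{1/2},$$
with $s_0=0$ and no move when $s_t=0$.

**Online optimization of $\lambda$.** Let $q_{t,j}=2\langle d_{t,j},v_t\rangle$, so that $q_t$ is the gradient of $\lambda\mapsto\|g_t^\lambda\|^2$ at $\lambda_t$. Start from the uniform vector $\lambda_1$. The *constant rule* is
$$\lambda_{t+1,j}\propto\lambda_{t,j}\,e^{-\gamma q_{t,j}},\qquad\gamma=\frac1{16G^2},\tag{1}$$
where $G$ is the gradient bound in Assumption 6.1. This is the source paper's Algorithm 1 with a constant stepsize. Equivalently, $\lambda_{t+1,j}\propto\exp(-\gamma\sum_{i\le t}q_{i,j})$. Inserting the source paper's schedule into this second form gives the *adaptive rule*
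$$\lambda_{t+1,j}\propto\exp\Big(-\gamma_t\sum_{i\le t}q_{i,j}\Big),\qquad\gamma_t=\sqrt{\frac{2\Lambda}{\delta+\sum_{i\le t}\|q_i\|_\infty^2}},\tag{2}$$
where $\delta>0$ is a small stabilizer. Neither rule uses $T$, $\sigma^2$ or $\bar\Sigma$.

## 6 CONVERGENCE RATES

**Assumption 6.1 (Boundedness).** $|\mathcal L(w)|\le M$ and $\|\nabla\ell(w;x,y)\|\le G$ for all $w,x,y$.

**Theorem 6.2 (Convergence rate of CM-PP).** *Let Assumptions 3.1, 3.2 and 6.1 hold, and let $\eta_0=\sqrt{2M/\beta}$. For every $T\ge1$,*
$$\mathbb E\Big[\frac1T\sum_{t=1}^T\|\nabla\mathcal L(w_t)\|^2\Big]\le4\sqrt{\frac{M\beta V^*}{T}}+\frac{16M\beta}{T}+c\,\frac{\sqrt{M\beta}\,G\sqrt{\log(K+1)}}{T},\tag{3}$$
*where $c=16$ under rule (1), and $c=58$ under rule (2) with $\delta\le G^4$.*

The corresponding constants in the source paper's Appendix D.3 are $8$, $64$ and $64\sqrt3$. That paper treats $\delta$ as negligible, and the condition $\delta\le G^4$ makes this precise. For larger $\delta$, (3) holds with $\delta^{1/4}$ in place of $G$, since it is then also a valid gradient bound. The proof is in Appendices A.2–A.4.

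**The form of the update matters.** The source paper's appendix uses
$$\lambda_{t+1,j}\propto\lambda_{t,j}\,e^{-\gamma_tq_{t,j}},\qquad\gamma_t\text{ as in (2)}.\tag{4}$$
Under this rule, large early steps can shrink a weight so far that small later steps take too long to restore it.

**Proposition 6.3.** *Fix $\delta>0$, an integer $k\ge\delta$, and $T=613k$. There is an instance satisfying Assumptions 3.1, 3.2 and 6.1, with $K=M=\beta=1$, $V^*\le16$ and $G=8\sqrt k+2$, on which rule (4) with $\eta_0=\sqrt{2M/\beta}$ gives*
$$\mathbb E\Big[\frac1T\sum_{t=1}^T\|\nabla\mathcal L(w_t)\|^2\Big]\ge\frac1{5000}.$$

On these instances the right side of (3) is $O(T^{-1/2})$. Hence no absolute constants make (3) true for rule (4). The proposition is proved in Appendix B and plays no part in the proof of Theorem 6.2.

If constants may depend on the instance, a $T^{-1/2}$ rate holds for every rule, including (4), by Lemma A.1 and $\|v_t\|\le3G$. That reading says nothing about variance reduction.

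## 7 CONCLUSIONS AND FUTURE WORK

The CM-PP rate follows from a factor-two comparison of squared gradient norms. Any other weight rule with this property inherits the same proof. Implementations with decreasing stepsizes need a modification such as the cumulative form (2) to retain the guarantee. We have not examined whether (2) and (4) differ on practical data.

## A THEORETICAL ANALYSIS

### A.1 Proof of Lemma 4.2

The two batches share an input marginal, so each $d_{t,j}$ has conditional mean zero. This gives the mean.

For the variance we use the source paper's decomposition. Give each unlabeled input an unobserved label drawn from $P_{Y|X}$. Put $Z=\nabla\ell(w_t;x,y)$ and $E=\sum_{j\ge1}\lambda_je_j(w_t;x,y)$, so that $\sum_{j\ge1}\lambda_j\psi_j=(1-\lambda_0)Z-E$. With bars denoting batch averages,
$$g_t^\lambda=\lambda_0\bar Z_n+(1-\lambda_0)\bar Z_N+\bar E_n-\bar E_N .$$
The variance of a sum of four terms is at most four times the sum of their variances. Each term is an i.i.d. average, so Assumption 3.2 gives $V(\lambda)$. ∎

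### A.2 Proof of Theorem 6.2

We use two inequalities that hold on every sample path. Let $C=\sqrt{8M\beta}$.

**Lemma A.1 (Student).** $\displaystyle\sum_{t=1}^T\langle\nabla\mathcal L(w_t),v_t\rangle\le Cs_T$.

**Lemma A.2 (Factor two).** *For every $u\in\Delta$,*
$$s_T^2\le2\sum_{t=1}^T\|g_t^u\|^2+H,$$
*where $H=32G^2\Lambda$ under rule (1), and $H=413G^2\Lambda$ under rule (2) with $\delta\le G^4$.*

*Proof of the theorem.* Let $A=\sum_t\mathbb E\|\nabla\mathcal L(w_t)\|^2$ and $X=(\mathbb Es_T^2)^{1/2}$. Both are finite by Assumption 6.1. Since $v_t$ is conditionally unbiased, Lemma A.1 gives $A\le C\,\mathbb Es_T\le CX$.

Choose $u$ with $V(u)=V^*$. Then $\sum_t\mathbb E\|g_t^u\|^2\le TV^*+A$ by Lemma 4.2, so Lemma A.2 gives
$$X^2\le2TV^*+2CX+H,\qquad\text{that is,}\qquad(X-C)^2\le2TV^*+C^2+H .$$
Therefore $A\le CX\le C\sqrt{2TV^*}+2C^2+C\sqrt H$. Dividing by $T$ gives (3). ∎

### A.3 Proof of Lemma A.1

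Let $F_t=\mathcal L(w_t)+M\in[0,2M]$. If $s_t>0$, smoothness gives
$$\begin{aligned}\langle\nabla\mathcal L(w_t),v_t\rangle&\le\frac{s_t(F_t-F_{t+1})}{\eta_0}+\beta\eta_0\,\frac{s_t^2-s_{t-1}^2}{2s_t}\\&\le\frac{s_{t-1}F_t-s_tF_{t+1}}{\eta_0}+\Big(\frac{2M}{\eta_0}+\beta\eta_0\Big)(s_t-s_{t-1}).\end{aligned}$$
If $s_t=0$, the first and last expressions are both zero. Sum over $t$, drop the term $-s_TF_{T+1}/\eta_0\le0$, and use $2M/\eta_0+\beta\eta_0=C$. ∎

### A.4 Proof of Lemma A.2

Let $r_{t,j}=\langle\lambda_t,q_t\rangle-q_{t,j}$ and $R_{t,j}=\sum_{i\le t}r_{i,j}$. Since
$$\langle u,r_t\rangle=2\langle v_t-g_t^u,v_t\rangle\ge\|v_t\|^2-\|g_t^u\|^2,$$
we have $s_T^2-\sum_t\|g_t^u\|^2\le\max_jR_{T,j}$. It therefore suffices to show
$$R_{T,j}\le\tfrac12(s_T^2+H)\quad\text{for every }j.\tag{5}$$

Put $a_t=\|q_t\|_\infty$. As $\|d_{t,j}\|\le2G$, we have $a_t\le4G\|v_t\|$. Hoeffding's lemma (Hoeffding, 1963) states that $\log\mathbb Ee^{\gamma Y}\le\gamma^2a^2/2$ when $Y$ has mean zero and lies in an interval of length $2a$. Thus, for every $\gamma>0$,
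$$\log\sum_j\lambda_{t,j}e^{\gamma r_{t,j}}\le\tfrac12\gamma^2a_t^2.\tag{6}$$

**Constant rule.** Round $t$ multiplies weight $j$ by $e^{\gamma r_{t,j}}$ and divides it by the sum in (6). No weight exceeds one, so
$$0\ge\log\lambda_{T+1,j}\ge-\Lambda+\gamma R_{T,j}-8\gamma^2G^2s_T^2 .$$
With $\gamma=1/(16G^2)$, this is (5). The theorem is now proved for rule (1).

**Adaptive rule.** For $t\ge0$, write $\gamma_t=\kappa/b_t$, where $\kappa=\sqrt{2\Lambda}$ and $b_t^2=\delta+\sum_{i\le t}a_i^2$. The function
$$\Psi_t(\gamma)=\frac1\gamma\log\Big(\frac1{K+1}\sum_je^{\gamma R_{t,j}}\Big)$$
is the logarithm of a power mean, so it is nondecreasing in $\gamma$. Since $\gamma_t\le\gamma_{t-1}$ and $\lambda_{t,j}\propto e^{\gamma_{t-1}R_{t-1,j}}$,
$$\Psi_t(\gamma_t)-\Psi_{t-1}(\gamma_{t-1})\le\frac1{\gamma_{t-1}}\log\sum_j\lambda_{t,j}e^{\gamma_{t-1}r_{t,j}}\le m_t:=\min\Big\{\frac{\kappa a_t^2}{2b_{t-1}},\,2a_t\Big\}.$$
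The last step uses (6) and $r_{t,j}\le2a_t$. Now
$$m_t(b_t+b_{t-1})\le m_t(2b_{t-1}+a_t)\le(\kappa+2)a_t^2=(\kappa+2)(b_t^2-b_{t-1}^2),$$
so $m_t\le(\kappa+2)(b_t-b_{t-1})$. Telescoping from $\Psi_0=0$ and using $\Lambda\ge\log2$ gives
$$R_{T,j}\le\Psi_T(\gamma_T)+\frac\Lambda{\gamma_T}\le\Big(\frac{3\kappa}2+2\Big)b_T\le5\sqrt\Lambda\,\big(\sqrt\delta+4Gs_T\big).$$
Finally, $20G\sqrt\Lambda\,s_T\le\frac12s_T^2+200G^2\Lambda$, and $5\sqrt{\delta\Lambda}\le6.5\,G^2\Lambda$ when $\delta\le G^4$. This proves (5). ∎

## B PROOF OF PROPOSITION 6.3

The teacher will be helpful for $m=612k$ rounds and very noisy for the last $k$ rounds. Put $B=8\sqrt k$ and $\kappa=\sqrt{2\log2}$.

**The instance.** Take $n=1$, $N=2$, $D=9T^2$ and $w=(z,\omega)\in\mathbb R\times\mathbb R^D$, with $\omega_1=0$. The input $x$ is uniform on the $2D$ signed coordinate vectors of $\mathbb R^D$. Labels lie in $[0,1]$. The true label is always $0$, and the teacher always predicts $1$ with confidence $1$. Let
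$$\ell(w;x,y)=\cos z+\varepsilon\big(2(1-y)+y\,\varphi(z)\big)\sin\big(\langle x,\omega\rangle/\varepsilon\big).$$
We choose $z_1$ and a smooth $\varphi:\mathbb R\to[1,B]$ with bounded derivative below. We then take $\varepsilon>0$ with $\varepsilon\sup|\varphi'|\le1$.

By symmetry of $x$, we have $\mathcal L(w)=\cos z$, so $M=\beta=1$ and $\eta_0=\sqrt2$. Also $\|\nabla\ell\|\le B+2$. Assumption 3.2 holds with $\sigma^2=4$ and some finite $\bar\Sigma$. Taking $\lambda_0=1$ shows $V^*\le16$.

**A deterministic recursion.** By a union bound, with probability at least $1/2$ the $3T$ sampled inputs lie on distinct coordinate axes. We work on this event. The vector $\omega_t$ lies in the span of earlier inputs, so it is orthogonal to the current labeled input $x$ and unlabeled inputs $x',x''$.

Write $p_t=\lambda_{t,1}$ and $\varphi_t=\varphi(z_t)$. Then
$$d_{t,1}=\Big(0,\ \varphi_t\big(\tfrac{x'+x''}2-x\big)\Big),\qquad v_t=(-\sin z_t,\ 2x)+p_td_{t,1}.$$
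With $\theta_t=\log\frac{p_t}{1-p_t}$, so that $\theta_1=0$, rule (4) becomes
$$\begin{aligned}\|v_t\|^2&=\sin^2z_t+(2-p_t\varphi_t)^2+\tfrac12p_t^2\varphi_t^2,&\qquad z_{t+1}&=z_t+\frac{\sqrt2}{s_t}\sin z_t,\\ q_{t,1}&=3p_t\varphi_t^2-4\varphi_t,&\theta_{t+1}&=\theta_t-\gamma_tq_{t,1}.\end{aligned}$$
This recursion depends on neither the samples nor $\varepsilon$.

**The helpful phase.** First run the recursion for $m$ rounds with $\varphi_t=1$. Then $s_t\ge s_1\ge3/2>\sqrt2$. Since $0<\sin z<\pi-z$ on $(0,\pi)$, a trajectory started in this interval increases strictly and stays there.

The map $z_1\mapsto z_{m+1}$ is continuous and fixes $0$ and $\pi$. We can therefore choose $z_1\in(0,\pi)$ with $z_{m+1}=\pi/2$. Now choose $\varphi$ equal to $1$ on $(-\infty,z_m]$ and to $B$ on $[\pi/2,\infty)$. This leaves the first $m$ rounds unchanged.

In those rounds $q_{t,1}\in[-4,-1]$. Since $\delta\le m$, we have $\gamma_t\ge\kappa/\sqrt{17m}$, and hence
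$$\theta_{m+1}\ge\kappa\sqrt{m/17}=6\kappa\sqrt k .$$

**The noisy phase.** We claim that $p_{m+i}\ge1/2$ and $z_{m+i}\in[\pi/2,\pi/2+1]$ for $1\le i\le k$. This holds for $i=1$. Suppose it holds up to some $i<k$. For each $1\le h\le i$ we have $\varphi_{m+h}=B\ge8$, so
$$B^2\le q_{m+h,1}\le3B^2,\qquad\|v_{m+h}\|^2\ge B^2/8 .$$
Round $m+h$ therefore lowers $\theta$ by at most $3\kappa/\sqrt h$ and raises $z$ by an amount in $[0,4/(B\sqrt h)]$. Since $\sum_{h\le k}h^{-1/2}\le2\sqrt k$, the total changes are at most $6\kappa\sqrt k$ and $8\sqrt k/B=1$. This proves the claim for $i+1$.

Thus, with probability at least $1/2$, each of the last $k$ rounds has $\|\nabla\mathcal L(w_t)\|^2=\sin^2z_t\ge\cos^21>1/4$. The expected average is at least
$$\frac12\cdot\frac14\cdot\frac1{613}>\frac1{5000}.\qquad∎$$
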